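# A short proof of the limit theorems for robust regression with censored dependent data and a functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two theorems of Chaib and Sellami on the kernel M-estimator with a right censored response and a functional covariate: the almost complete rate of convergence and the asymptotic normality. The score is bounded and monotone, the mixing coefficients are $O(n^{-\nu})$ with $\nu>4$, and the small ball, smoothness and bandwidth conditions are theirs or weaker. We make explicit some conditions that their proofs use without listing them. The main ones are independent censoring, a nonzero slope of the estimating equation, and an upper bound on the responses near the point of interest that lies below the endpoints of the lifetime and censoring laws. The proof needs no uniform convergence of the estimating function, no estimate of its derivative and no coupling, and the central limit theorem needs no blocks.

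*Mathematics Subject Classification:* 62G08, 62G20, 62N01.

*Keywords:* censored data, robust regression, functional data, strong mixing, almost complete convergence, asymptotic normality.

## 1. Introduction

Describing how a response $T$ varies with a covariate $X$ is a basic task of statistics, and M-estimators do it while limiting the influence of outliers. They go back to Huber [17]. For finite-dimensional covariates and dependent data, Collomb and Härdle [13] obtained rates for their kernel versions, and Boente and Fraiman [7] found the limit law.

For a functional covariate, Azzedine et al. [4] proved an almost complete rate with independent observations. Attouch et al. [2, 3] treated normality and rates under strong mixing.

Censored responses can be handled by the weighting of Carbonez et al. [10]. Robust versions were studied by Lemdani and Ould Saïd [20], by Chaouch et al. [12] for ergodic data with vector covariates, and by Ait Hennani et al. [1] for independent data with functional covariates. Chaib and Sellami [11] combined censoring, mixing and a functional covariate, and their theorems are the subject of this paper.

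Let $T$ be a lifetime with distribution function $F$, let $C$ be a censoring time with distribution function $G$, and let $X$ take values in a semi-metric space $(\mathcal E,d)$. From a strictly stationary sequence of copies of $(T,C,X)$ one observes
$$W_i=(X_i,Y_i,\delta_i),\qquad Y_i=\min(T_i,C_i),\qquad \delta_i=1\{T_i\le C_i\}.$$
Fix $x\in\mathcal E$, a score $\rho$, and a regular version of the law of $T$ given $X$. The target $\theta=\theta(x)$ is the zero, assumed to exist, of
$$\Gamma(x,t)=E[\rho(T,t)\mid X=x].\tag{1}$$

The argument of [11] has four main parts:

- uniform convergence in $t$, through a covering and the Fuk–Nagaev inequality;
- a quoted law of the iterated logarithm for the Kaplan–Meier estimator;
- a Taylor expansion, which requires convergence of the empirical derivative;
- a central limit theorem by large and small blocks.

Our aim is to reach the same conclusions more directly, under the assumptions of Section 3. By monotonicity, the position of the estimator relative to a point is given by the sign of the estimating function there. The rate therefore requires two deterministic points, and the limit law requires one. The probabilistic estimates all come from one elementary inequality for products, applied to characteristic functions. We also prove the Kaplan–Meier bound, since the result quoted in [11] concerns independent data and almost sure convergence.

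The ingredients have a history. The sign argument is Huber's [17]; it appears in [11] only with a fixed tolerance, to obtain consistency. The product inequality underlies the lemma of Volkonskii and Rozanov [22]. Its use on single observations follows Bardet et al. [5, Lemma 3], and related proofs without blocks are in [14, 15]. Lemma 5.1 is a bound of the Fuk–Nagaev type, which Rio [21] obtains by coupling; we use classical Fourier smoothing [16] instead. Taking the logarithm of the Kaplan–Meier product is standard, see Breslow and Crowley [8] and, for mixing data, Cai [9]. Our contribution is the short complete proof that these devices give together.

Section 2 recalls the estimator, Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in Section 5.

## 2. The Estimator

For a distribution function $L$, write $\bar L=1-L$ and $\tau_L=\sup\{y:L(y)<1\}$. As in [11], fix $\tau<\min(\tau_F,\tau_G)$ and a compact set $D$ containing $\theta$.

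Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered observations, with indicators $\delta_{(i)}$. The Kaplan–Meier estimator [19] of $\bar G$ is
$$\bar G_n(y)=\prod_{i:\,Y_{(i)}\le y}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad\text{for }y<Y_{(n)},\tag{2}$$
and $\bar G_n(y)=0$ otherwise. Given a kernel $K$ and a bandwidth $h=h_n\to0$, put $K_i=K(d(x,X_i)/h)$ and
$$\Psi_n(t)=\frac1{nEK_1}\sum_{i=1}^n\frac{K_i\delta_i}{\bar G_n(Y_i)}\,\rho(Y_i,t),\qquad \hat\Gamma_n(x,t)=\frac{\Psi_n(t)}{(nEK_1)^{-1}\sum_{i=1}^nK_i}.\tag{3}$$
Terms with $K_i\delta_i=0$ are omitted. The estimator $\hat\theta_n$ is a zero of $\hat\Gamma_n(x,\cdot)$, or equivalently of $\Psi_n$. It is given an arbitrary value if there is none.

## 3. Assumptions and Main Results

Let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(W_i:i\le k)$ and $B\in\sigma(W_i:i\ge k+l)$. Events $E_n$ hold *almost completely* (a.co.) if $\sum_nP(E_n^c)<\infty$. We write $\xi_n=O(u_n)$ a.co. if, for some constant $c$, the events $\{|\xi_n|\le cu_n\}$ hold a.co. The letter $c$ denotes positive constants independent of $n$ and $t$.

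Let $N_x$ be a fixed neighborhood of $x$, and set
$$\phi_x(r)=P(d(x,X)<r),\qquad \phi=\phi_x(h),\qquad r_n=\sqrt{\frac{\log n}{n\phi}},\qquad \epsilon_n=\sqrt{\frac{\log n}{n}}.$$
With $\rho'=\partial\rho/\partial t$, set also
$$\Upsilon=E[\rho'(T,\theta)\mid X=x],\qquad \lambda_2(u,t)=E\big[\rho^2(T,t)/\bar G(T)\mid X=u\big].$$

**A0.** (i) $C$ is independent of $(T,X)$, and almost surely the $Y_i$ have no ties.

(ii) $\theta$ is interior to $D$, and $P(T\le\tau\mid X=u)=1$ for $u\in N_x$.

(iii) $\Upsilon\ne0$.

**A1.** (i) $\phi_x(r)>0$ for all $r>0$.

(ii) $\zeta_x(h):=\sup_{i\ne j}P(d(x,X_i)<h,\ d(x,X_j)<h)$ tends to $0$ and is $O(\phi^2)$.

(iii) $\alpha(l)=O(l^{-\nu})$ for some $\nu>4$.

**A2.** For some $b>0$, $|\Gamma(u,t)-\Gamma(x,t)|\le c\,d^b(x,u)$ on $N_x\times D$.

**A3.** The measurable function $\rho$ is continuously differentiable and strictly monotone in $t$, in the same direction for all $y$. Both $\rho$ and $\rho'$ are bounded.

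**A4.** $K$ vanishes on $[1,\infty)$ and lies between two positive constants on $(0,1)$.

**A5.** $n\phi^{(\nu+4)/(\nu-4)}\big/\big[(\log n)^{(\nu+1)/(\nu-4)}(\log\log n)^{6/(\nu-4)}\big]\to\infty$.

For the limit law we add the following.

**B1.** $\phi\log n\to0$, $nh^{2b}\phi\to0$, and $\phi_x(sh)/\phi_x(h)\to\beta_x(s)$ for every $s\in[0,1]$.

**B2.** For some $b_2>0$, $|\lambda_2(u,t)-\lambda_2(x,t)|\le c\,d^{b_2}(x,u)$ on $N_x\times D$.

**B3.** $K$ is right continuous and of bounded variation on $(0,\infty)$.

**Remark 3.1.** Assumptions A1–A4 are taken from those with the same labels in [11], and A5 is A5(ii) there. Our B1 is A5(iii)–(v) of [11], with $nh^b\phi\to0$ weakened to $nh^{2b}\phi\to0$. Our B2 and A2 are the two cases of B1 in [11], with $b$ the Hölder exponent of $\Gamma$. Conditions A5(i), B2, B3 and B4 of [11] are not needed.

Our B3 gives meaning to the constants $\eta_j$ below. They are written in [11] as $-\int_0^1(K^j)'\beta_x$, where the jump of $K$ at $1$ must be counted; otherwise they would vanish for the uniform kernel.

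Two further readings are dictated by the proofs in [11]. The model is printed there with $Y$ in place of $T$ in (1), but Lemma 4.3 there uses (1). Mixing is stated for $(X_i,Y_i)$, but is applied to functions of $\delta_i$ as well.

**Remark 3.2.** Assumption A0 is not listed in [11], but each part is used there.

- The absence of ties enters the definition of $\bar G_n$, and independence enters Lemma 4.3.
- Lemma 4.2 and formula (8) replace $\bar G(Y_i)$ by $\bar G(\tau)$, which requires the bound in (ii). The proof of Theorem 3.1 uses points on both sides of $\theta$.
- The proofs of both theorems divide by the slope in (iii).

Neither the bound in (ii) nor condition (iii) can simply be deleted. In the examples below the data are i.i.d., $X$ is uniform on $(-1,1)$, $x=0$ and $K=1$ on $(0,1)$. In (a) and (b), $T,C,X$ are independent and $\rho(y,t)=\arctan(t-y)$.

(a) Let $C$ be uniform on $(0,3)$ and $T$ uniform on $(0,4)$. The lifetimes $T$ and $T+1\{T>3\}$ produce the same observations but different values of $\theta$. No estimator is consistent for both.

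(b) Even $\tau_F<\tau_G$ does not suffice for (3) as defined. Let $T$ be uniform on $(0,1)$, $C$ uniform on $(2,3)$, and $h=1/\log n$. The events $\{T_n>\max_{i<n}T_i,\ |X_n|<h_n\}$ are independent, with probabilities $1/(n\log n)$ for $n\ge3$. Hence infinitely many occur, and on each of them (3) divides by zero.

(c) Let $\rho(y,t)=\arctan(t^3)-\sin y$, with no censoring and with $T$ uniform on $(-1,1)$ given $X=u\in N_x$. Then $\theta=0$, and $\arctan(\hat\theta_n^3)$ is a local average of the centered variables $\sin T_i$. The error has order $(n\phi)^{-1/6}$, which violates the rate for $h=n^{-1/2}$ and $b=1$.

The bound in (ii) serves only to exclude terms with $Y_i>\tau$. If instead $\tau$ is read as a truncation point, the proofs apply without that bound to the score $\rho(y,t)1\{y\le\tau\}$, used in (1), (3), $\Upsilon$ and $\lambda_2$.

To state the results, put
$$f_t(W_i)=\frac{K_i\delta_i\,\rho(Y_i,t)}{\bar G(Y_i)},\qquad Z_n(t)=\frac1{nEK_1}\sum_{i=1}^n\big(f_t(W_i)-Ef_t(W_1)\big).$$

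**Proposition 3.1.** *Under* A0–A5,
$$\sup_{t\in D}|\Psi_n(t)-\Gamma(x,t)-Z_n(t)|=O(h^b+\epsilon_n)\quad\text{a.co.}\tag{4}$$
*Moreover, there is a constant $c_0$ such that, for every deterministic sequence $(t_n)$ in $D$,*
$$|Z_n(t_n)|\le c_0r_n\quad\text{a.co.}\tag{5}$$

The next two statements are Theorems 3.1 and 3.2 of [11], read as in the remarks above.

**Theorem 3.1.** *Under* A0–A5, *almost surely $\hat\Gamma_n(x,\cdot)$ has exactly one zero for all large $n$, and*
$$\hat\theta_n-\theta=O(h^b)+O\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big)\quad\text{a.co.}$$

**Theorem 3.2.** *Under* A0–A5 *and* B1–B3,
$$\sqrt{n\phi_x(h)}\,(\hat\theta_n-\theta)\xrightarrow{D}N\big(0,\sigma_1^2/\Upsilon^2\big),$$
*where*
$$\sigma_1^2=\frac{\eta_2}{\eta_1^2}\,\lambda_2(x,\theta),\qquad \eta_j=-\int_{(0,1]}\beta_x(s)\,dK^j(s).$$

## 4. Conclusion

Once A0 is made explicit, both theorems of [11] follow from the sign of $\Psi_n$ at deterministic points and three short lemmas. Four of the original conditions are dropped and the undersmoothing condition is weakened. As with the proofs in [11], we do not cover an untruncated score when the responses near $x$ reach $\min(\tau_F,\tau_G)$.

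## 5. Auxiliary Results and Proofs

Assumptions A0–A5 hold throughout, and $n$ is large. Replacing $\rho$ by $-\rho$ if necessary, we take $\rho$ increasing in $t$. By dominated convergence, $\Gamma(x,\cdot)$ is differentiable at $\theta$, with derivative $\Upsilon>0$.

Write $I_i=1\{d(x,X_i)<h\}$. Letting $l\to\infty$ in $\phi^2\le\zeta_x(h)+\alpha(l)$ shows that $\phi\to0$, so $d(x,X)>0$ almost surely. Thus A0(ii), A3 and A4 give
$$c^{-1}I_i\le K_i\le cI_i,\qquad |f_t(W_i)|\le cI_i .$$
By A5, $n\phi\ge n^{8/(\nu+4)}$. Since $4\nu/(\nu+4)>2$,
$$r_n\to0\qquad\text{and}\qquad \sum_n n\,r_n^{\nu}<\infty.\tag{6}$$

We quote two classical inequalities. For complex variables, $\operatorname{cov}(U,V)$ means $E[UV]-EU\,EV$.

*Ibragimov's inequality* [18]. If $U$ and $V$ are complex variables bounded by $1$, measurable with respect to $\sigma(W_i:i\le j)$ and $\sigma(W_i:i\ge k)$ respectively, with $j<k$, then
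$$|\operatorname{cov}(U,V)|\le16\,\alpha(k-j).\tag{7}$$

*Bernstein's inequality* [6]. A sum $S$ of independent centered real variables bounded by $B$ satisfies
$$P(|S|>a)\le2\exp\{-a^2/(2\operatorname{Var}S+2aB/3)\}.$$

If in (7) we also have $|U|\le I_j$ and $|V|\le I_k$, then A1(ii) gives
$$|\operatorname{cov}(U,V)|\le c\min\{\phi^2,\alpha(k-j)\}\le c\,\phi^{4/3}\alpha(k-j)^{1/3}.\tag{8}$$
The series $\sum_l\alpha(l)^{1/3}$ converges. Hence (7) and (8) yield, for all $m$,
$$\operatorname{Var}\sum_{i=1}^mf(W_i)\le\begin{cases}cm&\text{if }|f|\le c,\\ cm\phi&\text{if }|f(W_i)|\le cI_i.\end{cases}\tag{9}$$
Finally, for complex variables with $|U_j|\le1$, induction on $m$ gives the *product inequality*
$$\Big|E\prod_{j=1}^mU_j-\prod_{j=1}^mEU_j\Big|\le\sum_{k=2}^m\big|\operatorname{cov}(U_1\cdots U_{k-1},U_k)\big|.\tag{10}$$

**Lemma 5.1.** *Let $M\ge1$, $0<p\le1$, $n\ge2$ and $r=\sqrt{\log n/(np)}\le1$. Let $f$ be real and measurable, with $|f|\le M$ and $\operatorname{Var}\sum_{i\le m}f(W_i)\le Mmp$ for all $m$. Then*
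$$P\Big(\Big|\sum_{i=1}^n\big(f(W_i)-Ef(W_1)\big)\Big|>32M\,npr\Big)\le 4n^{-2}+c\,nr^{\nu+1},$$
*where $c$ depends only on the constants in* A1(iii).

**Proof.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil1/r\rceil$, the last possibly shorter. There are at most $2nr$ blocks. Let $S=\sum_jV_j$ be the sum of the centered block sums over the odd blocks, or over the even ones. Let $S^*$ be the sum of independent copies of the $V_j$. By (10) and (7),
$$\kappa:=\sup_{u\in\mathbb R}\big|Ee^{\mathrm iuS}-Ee^{\mathrm iuS^*}\big|\le32\,nr\,\alpha(q)\le c\,nr^{\nu+1}.$$

The function $\Delta(s)=(1-|s|)_+$ is the characteristic function of the density $(1-\cos u)/(\pi u^2)$. By Fubini's theorem, $|E\Delta(S/a)-E\Delta(S^*/a)|\le\kappa$ for every $a>0$. The trapezoid $g(s)=2\Delta(s/(2a))-\Delta(s/a)$ lies between the indicators of $[-a,a]$ and $[-2a,2a]$. Therefore
$$P(|S|>2a)\le1-Eg(S)\le1-Eg(S^*)+3\kappa\le P(|S^*|>a)+3\kappa.$$

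Take $a=8Mnpr=8M(\log n)/r$. We have $|V_j|\le4M/r$ and $\operatorname{Var}S^*\le Mnp=M(\log n)/r^2$. Bernstein's inequality gives
$$P(|S^*|>a)\le2\exp\Big\{-\frac{64M^2\log n}{2M+64M^2/3}\Big\}\le2n^{-2}.$$
Adding the bounds for the odd and even blocks proves the lemma. □

**Lemma 5.2.** *We have $\sup_{y\le\tau}|\bar G(y)/\bar G_n(y)-1|=O(\epsilon_n)$ a.co.*

**Proof.** Let $H$ be the distribution function of $Y_1$. A stationary mixing sequence is ergodic, so an atom of $H$ would produce ties. Thus $H$ is continuous. Since $\bar H=\bar F\bar G$ and $\bar H(\tau)>0$, the function $G$ is continuous on $(-\infty,\tau]$.

For a bounded measurable $w\ge0$, put $L_n(y)=n^{-1}\sum_iw(W_i)1\{Y_i\le y\}$ and $L=EL_n$. Divide the line into $\lceil\sqrt n\rceil$ intervals of equal $H$-measure. Both $L_n$ and $L$ are nondecreasing, so $\sup|L_n-L|$ exceeds the maximum over the endpoints by at most $c/\sqrt n$. Apply Lemma 5.1 with $p=1$ at each endpoint, as (9) permits. The total exceptional probability is at most $c\sqrt n\,(n^{-2}+n\epsilon_n^{\nu+1})$, which is summable because $\nu>4$. Hence
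$$\sup_y|L_n(y)-L(y)|=O(\epsilon_n)\quad\text{a.co.}\tag{11}$$

With $w=1$, (11) controls the empirical distribution function $H_n$ of the $Y_i$. In particular, a.co., $\bar H_n(\tau)\ge\bar H(\tau)/2$ and so $Y_{(n)}>\tau$.

Now take $w=(1-\delta)1\{Y\le\tau\}/\bar H(Y)$. For $y\le\tau$, independence gives
$$L(y)=\int_{-\infty}^y\frac{\bar F\,dG}{\bar H}=-\log\bar G(y).$$
Since $n-i=n\bar H_n(Y_{(i)})$, formula (2) and the two cases of (11) give, a.co. and uniformly in $y\le\tau$,
$$\begin{aligned}-\log\bar G_n(y)&=\sum_{i:\,Y_i\le y}(1-\delta_i)\log\Big(1+\frac1{n\bar H_n(Y_i)}\Big)\\&=\frac1n\sum_{i:\,Y_i\le y}(1-\delta_i)\Big(\frac1{\bar H(Y_i)}+O(\epsilon_n)\Big)=-\log\bar G(y)+O(\epsilon_n).\end{aligned}$$
Exponentiating completes the proof. □

**Proof of Proposition 3.1.** By (9), Lemma 5.1 applies with $p=\phi$ to $f_{t_n}$, with a constant $M$ that does not depend on $(t_n)$. Together with (6), this proves (5). The same lemma applied to $I_i$ shows that $\sum_iI_i\le2n\phi$ a.co.

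Put $\widetilde\Psi_n(t)=(nEK_1)^{-1}\sum_if_t(W_i)$. Then
$$\Psi_n(t)-\Gamma(x,t)-Z_n(t)=\big[\Psi_n(t)-\widetilde\Psi_n(t)\big]+\big[E\widetilde\Psi_n(t)-\Gamma(x,t)\big].$$
Only terms with $Y_i\le\tau$ contribute. By Lemma 5.2, the first bracket is bounded in absolute value, uniformly in $t$, by
$$\frac c{n\phi}\sum_iI_i\cdot\sup_{y\le\tau}\Big|\frac{\bar G(y)}{\bar G_n(y)}-1\Big|=O(\epsilon_n)\quad\text{a.co.}$$
On $\{T\le\tau\}$ we have $E[\delta\mid T,X]=\bar G(T)$. Hence $Ef_t(W_1)=E[K_1\Gamma(X_1,t)]$, and A2 bounds the second bracket by $ch^b$. □

**Proof of Theorem 3.1.** Put $u_n=h^b+r_n$ and $t_n^\pm=\theta\pm Au_n$, with $A>0$ to be chosen. These points belong to $D$ for large $n$. Since $\epsilon_n\le r_n$, Proposition 3.1 gives a constant $c_1$, independent of $A$, such that
$$|\Psi_n(t_n^\pm)-\Gamma(x,t_n^\pm)|\le c_1u_n\quad\text{a.co.}$$
Also $\Gamma(x,t_n^\pm)=\pm A\Upsilon u_n(1+o(1))$. With $A=2c_1/\Upsilon$ we obtain
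$$\Psi_n(t_n^-)<0<\Psi_n(t_n^+)\quad\text{a.co.}\tag{12}$$
On this event at least one weight in (3) is positive, so $\Psi_n$ is continuous and strictly increasing on $\mathbb R$. It therefore has exactly one zero, and $|\hat\theta_n-\theta|<Au_n$. By the Borel–Cantelli lemma, this happens almost surely for all large $n$. □

**Proof of Theorem 3.2.** Put $s_n=\sqrt{n\phi}$, fix $z\ne0$, and let $t_n=\theta+z/s_n$. On the event (12),
$$s_n(\hat\theta_n-\theta)\le z\iff\Psi_n(t_n)\ge0.$$
By B1, $s_n(h^b+\epsilon_n)\to0$. Also $s_n\Gamma(x,t_n)\to\Upsilon z$. So (4) and Lemma 5.3 below give
$$s_n\Psi_n(t_n)=\Upsilon z+s_nZ_n(t_n)+o_P(1)\xrightarrow{D}\Upsilon z+\sigma_1N,$$
where $N$ is standard normal. The limit has no atom at $0$, even if $\sigma_1=0$. Hence
$$P\big(s_n(\hat\theta_n-\theta)\le z\big)\to P(\Upsilon z+\sigma_1N\ge0)=P(\sigma_1N/\Upsilon\le z)$$
for every $z\neq0$, which proves the theorem. □

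**Lemma 5.3.** *Assume also* B1–B3. *If $t_n\to\theta$ is deterministic, then $s_nZ_n(t_n)\xrightarrow{D}N(0,\sigma_1^2)$.*

**Proof.** Write $f=f_{t_n}$. For $0<y<1$ we have $K^j(y)=-\int_{(y,1]}dK^j$. Fubini's theorem and dominated convergence give
$$\frac{EK_1^j}\phi=-\int_{(0,1]}\frac{\phi_x(sh)}{\phi_x(h)}\,dK^j(s)\to\eta_j,$$
and $\eta_j>0$ by A4. Next, $Ef^2(W_1)=E[K_1^2\lambda_2(X_1,t_n)]$. By B2 and the continuity of $\lambda_2(x,\cdot)$,
$$Ef^2(W_1)/\phi\to v:=\eta_2\lambda_2(x,\theta).$$

Let $\xi_i=f(W_i)-Ef(W_1)$. Since $Ef(W_1)=O(\phi)$, we have $E\xi_1^2=\phi(v+o(1))$ and $E|\xi_1|^3\le c\phi$. As $s_n\to\infty$, for fixed real $u$,
$$\big(Ee^{\mathrm iu\xi_1/s_n}\big)^n=\Big(1-\frac{u^2v}{2n}+o\Big(\frac1n\Big)\Big)^n\to e^{-u^2v/2}.\tag{13}$$

It remains to account for the dependence. Put $U_j=e^{\mathrm iuf(W_j)/s_n}$, so that $|U_j-1|\le c|u|I_j/s_n$. Insert the identity
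$$U_1\cdots U_{k-1}=1+\sum_{j<k}U_1\cdots U_{j-1}(U_j-1)$$
in (10) and apply (8):
$$\Big|E\prod_{j=1}^nU_j-(EU_1)^n\Big|\le\sum_{j<k\le n}\big|\operatorname{cov}\big(U_1\cdots U_{j-1}(U_j-1),\,U_k-1\big)\big|\le\frac{cu^2}{n\phi}\,n\phi^{4/3}\to0.$$
Centering multiplies both terms on the left by the same number of modulus one. By (13) and Lévy's continuity theorem, $s_n^{-1}\sum_i\xi_i\xrightarrow{D}N(0,v)$. Finally, $s_nZ_n(t_n)=(\phi/EK_1)\,s_n^{-1}\sum_i\xi_i$ and $\phi/EK_1\to1/\eta_1$. □

**Remark 5.1.** The uniform bound of [11, Proposition 3.1] was not needed, but it also follows under A0–A5. When $\sum_iI_i\le2n\phi$, the function $Z_n$ is $c$-Lipschitz by A3. Apply Lemma 5.1 on an $r_n$-net of $D$ with $O(1/r_n)$ points. The total exceptional probability is $O(n^{-3/2}+nr_n^\nu)$, which is summable by (6). The same lemma shows that the denominator of $\hat\Gamma_n$ in (3) is $1+O(r_n)$ a.co. With (4), this gives $\sup_{t\in D}|\hat\Gamma_n(x,t)-\Gamma(x,t)|=O(h^b+r_n)$ a.co.
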